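# Consistent Scoring of Causal Mixture Models with Endogenous and Adversarial Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a causal mixture model, a hidden label selects which of finitely many mechanisms generates each variable. Mameche, Kalofolias and Vreeken give a consistency theorem for a latent-aware BIC when the mechanisms are linear and the labels are exogenous and i.i.d. We give a score that needs no model of the labels. They may be shared, drift over time, be caused by observed variables, or be chosen by an adaptive adversary, provided that they do not anticipate noise that is yet to be drawn. We retain four assumptions: Gaussian noise whose variance does not depend on the label, a known bound on the number of mechanisms, generic coefficients, and exact optimisation. The mechanisms may be linear or, within a prescribed class, nonlinear and analytic. Almost surely, every minimiser of the score is eventually Markov equivalent to the true graph, and our error bound is uniform over all label processes. The minimisers also orient every edge whose effect is not constant over the mechanisms used in a fixed positive fraction of the samples.

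## 1 Introduction

The mechanism that generates a measurement is often selected in response to other measurements. A clinic, for example, may move a patient to another protocol after reading a laboratory value, revise this rule in the light of earlier patients, and record neither decision. The data then mix several mechanisms, and the hidden labels are neither exogenous nor identically distributed.

Mameche et al. [2025] introduce causal mixture models, in which each variable follows a mixture of linear regressions on its causes. Their main result (Theorem B.2, Lemma 3.3 and Theorem 3.4 there) concerns a latent-aware BIC, computed by a maximum likelihood oracle. For generic coefficients, it states that this score prefers the true structure to one with a missing edge or a wrong sink, and that it consistently selects the Markov equivalence class. Their labels are exogenous and are drawn independently for each sample.

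Without exogeneity, the data need not come from a finite mixture of the underlying causal models. If $X_2$ has one slope in $X_1$ when $X_1>0$ and another when $X_1\le 0$, then the joint density is not even smooth. Identifiability theorems for finite mixtures therefore do not apply. Moreover, an adversary could try to choose the labels so as to imitate a wrong graph.

**Contributions.** Under Assumptions 2.1–2.3 below, we extend the consistency theorem in three ways.

1. **Labels.** We recover the Markov equivalence class under every non-anticipating label process, with one error bound for all of them.
2. **Mechanisms.** We allow linear and nonlinear analytic mechanisms in the same graph.
3. **Orientation.** If the effect of $X_i$ on $X_k$ is not constant over the frequently used mechanisms, we place $i$ before $k$ and before all descendants of $k$. A converse holds for exogenous labels.

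These results concern the global minimiser of a new score. We make no claim about greedy search or EM.

## 2 Preliminaries

In this section, we state the model and fix our graphical terminology.

### 2.1 Causal Mixture Models with Arbitrary Labels

We number the variables $1,\dots,n$ in the order in which they are generated. This order is unknown to the learner. Let $G$ be a DAG with parent sets $\mathrm{Pa}_j\subseteq\{1,\dots,j-1\}$. Sample $t=1,2,\dots$ is generated by

$$X_{tj}=f_j(X_{t,\mathrm{Pa}_j},Z_{tj})+\sigma_jU_{tj},\qquad Z_{tj}\in\{1,\dots,K_j\},\quad \sigma_j>0. \tag{1}$$

We observe the vectors $X_t$ for $t\le N$, but not the labels $Z_{tj}$.

**Assumption 2.1 (Non-Anticipation).** Order the pairs $(t,j)$ lexicographically. Each $U_{tj}$ is standard normal and independent of the $\sigma$-field $\mathcal H_{tj}$ generated by all earlier noise variables and all labels up to and including $Z_{tj}$.

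This is our only assumption on the labels. Thus $Z_{tj}$ may depend on all previous samples, on previous labels, on $X_{t1},\dots,X_{t,j-1}$, and on outside randomness. The graph $G$ records direct effects with the labels held fixed, so an influence that passes only through a label is not an edge. For exogenous labels, $G$ is the graph of $\mathcal L_{X|Z}$ studied by Mameche et al.

**Assumption 2.2 (Model Class).** We know numbers $K\ge\max_jK_j$, $d\ge1$ and $L\ge0$ such that each $f_j(\cdot,z)$ lies in $\mathcal F_{\mathrm{Pa}_j}$. Here $\mathcal F_B$ is the set of functions of $x_B$ that are the sum of a polynomial of degree at most $d$ and an $L$-Lipschitz function.

**Assumption 2.3 (Generic Coefficients).** Each $f_j$ lies in a finite-dimensional vector space $V_j$ of functions of $(x_{\mathrm{Pa}_j},z)$. These functions are real analytic on $\mathbb R^{\mathrm{Pa}_j}$, and $V_j$ contains the coordinate $x_i$ for every $i\in\mathrm{Pa}_j$. Let $\beta_j$ be the coefficient vector of $f_j$ in a basis of $V_j$. The true value $\beta^\circ$ of $\beta=(\beta_1,\dots,\beta_n)$ lies outside a Lebesgue null set, defined in Section 4.2, that depends only on $G$, the $V_j$ and the $\sigma_j$.

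The learner need not know the spaces $V_j$. We obtain the mechanisms of Mameche et al. by taking $d=1$, $L=0$, and letting $V_j$ consist of all functions that are linear, or affine, in $x$ for each $z$. Their prior on the coefficients has a density, so Assumption 2.3 then holds with probability one.

### 2.2 Causal Graphs

We count each node among its own descendants and ancestors, and write $|G|$ for the number of edges. We use two standard facts.

- Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [Verma and Pearl, 1990].
- A conditional independence that holds in every linear Gaussian model on $G$ is a d-separation of $G$ [Spirtes et al., 2000]. By rescaling the variables, it suffices to consider one fixed vector of positive noise variances.

A *hypothesis* is a pair $(\prec,H)$ of a DAG $H$ and a topological order $\prec$ of $H$. We write $\mathrm{Pre}_j=\{i:i\prec j\}$. The *true hypothesis* is $(<,G)$.

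**Definition 2.4 (Rigid Edges).** Given sets $\mathcal Z_k$ of labels, an edge $i\to k$ of $G$ is *rigid* if $\partial_if_k(x,z)$ takes more than one value on $\mathbb R^{\mathrm{Pa}_k}\times\mathcal Z_k$. It is *$\alpha$-rigid* in a data set if this holds when $\mathcal Z_k$ consists of the labels that node $k$ uses in at least $\alpha N$ samples. An order *respects* $i\to k$ if $i\prec l$ for every descendant $l$ of $k$ in $G$.

In the generic linear model above, every edge into a node with two frequently used labels is rigid.

## 3 A Latent-Aware Stein Score

In this section, we define the score and state its guarantees.

A variable $Y\sim\mathcal N(m,v)$ satisfies Stein's identity $\mathbb E[(Y-m-\mathrm iv\omega)e^{\mathrm i\omega Y}]=0$. We ask whether the samples can be divided among $K$ mechanisms so that each part satisfies this identity conditionally on the preceding variables.

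Let $j\notin S$ and $B\subseteq S$. For weights $r\in[0,1]^N$, a function $f\in\mathcal F_B$, a variance $v>0$ and $\omega\in\mathbb R^{S\cup\{j\}}$, put

$$\Psi_{r,f,v}(\omega)=\frac1N\sum_{t=1}^Nr_t\,\big(X_{tj}-f(X_{t,B})-\mathrm iv\omega_j\big)\,e^{\mathrm i\omega\cdot X_{t,S\cup\{j\}}}.$$

With $\|\cdot\|$ the $L^2$ norm under the standard normal law of $\omega$, the local discrepancy is

$$D(j,S,B)=\inf\sum_{z=1}^K\big\|\Psi_{r^z,f^z,v}\big\|^2. \tag{2}$$

The infimum runs over $f^1,\dots,f^K\in\mathcal F_B$, over $v>0$, and over all responsibilities $r^z_t\ge0$ with $\sum_zr^z_t=1$. For a penalty $\lambda_N>0$, we minimise

$$\mathrm{Score}(\prec,H)=N\,D(\prec,H)+\lambda_N|H|,\qquad D(\prec,H)=\sum_jD(j,\mathrm{Pre}_j,\mathrm{Pa}^H_j).$$

**Definition 3.1 (Compatibility).** A hypothesis is *$\alpha$-compatible* if both of the following hold.

- **(C1)** If $i\prec j$ and $i\notin\mathrm{Pa}^H_j$, then $\mathrm{Pre}_j\setminus\{i\}$ d-separates $i$ and $j$ in $G$.
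- **(C2)** The order $\prec$ respects every $\alpha$-rigid edge.

A hypothesis that misses an adjacency of $G$ violates (C1). One that reverses an $\alpha$-rigid edge violates (C2).

**Theorem 3.2 (Local Consistency).** *Suppose that Assumptions 2.1–2.3 hold, and fix $\alpha\in(0,1]$. There are constants $\delta,c,C>0$, which do not depend on the label process, with the following property. If $0<\lambda_N\le\delta N$, then with probability at least $1-C(e^{-c\lambda_N}+1/N)$:*

1. *the true hypothesis satisfies $N\,D(<,G)<\lambda_N$;*
2. *every hypothesis that is not $\alpha$-compatible satisfies $N\,D(\prec,H)>\delta N$.*

**Theorem 3.3 (Global Consistency).** *In the setting of Theorem 3.2, let $0<\lambda_N\le\delta N/n^2$. With probability at least $1-C(e^{-c\lambda_N}+1/N)$, every minimiser $(\prec,H)$ of the score has these two properties:*

1. *$H$ is Markov equivalent to $G$;*
2. *$\prec$ respects every $\alpha$-rigid edge.*

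*In particular, $H$ contains every $\alpha$-rigid edge, and $H=G$ if all edges are $\alpha$-rigid. If $\lambda_N/\log\log N\to\infty$ and $\lambda_N/N\to0$, as for $\lambda_N=\log N$, then almost surely these conclusions hold for all large $N$.*

The first conclusion needs no condition on how often the labels occur. The next result shows that, for exogenous labels, the remaining hypotheses do explain the data.

**Proposition 3.4 (Converse).** *Suppose that the label process is independent of the noise, and that $Z_{tk}\in\mathcal Z_k$ for all $t,k$. Let $(\prec,H)$ be a hypothesis such that $H$ is Markov equivalent to $G$ and $\prec$ respects every edge that is rigid for the sets $\mathcal Z_k$. Then equations of the form (1) on $H$, in which each node uses the whole vector $Z_t$ as its label, generate the same joint law of data and labels.*

This alternative model need not be generic, and it may have more than $K$ mechanisms per node.

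## 4 Proofs

In this section, we first work with densities and show that a hypothesis that fits exactly is compatible. To this end, we eliminate the variables one at a time, in the reverse of the hypothesised order. We then pass to finite samples by compactness and a martingale inequality.

### 4.1 Densities with Two Mixture Conditionals

Let $\varphi_v$ be the $\mathcal N(0,v)$ density. For $\theta=(\kappa,\eta)\in\mathbb R^2$, let

$$g_\theta(x)=\exp(-\kappa x^2/2+\eta x).$$

We call $\theta$ an *exponent* and $\kappa$ its *curvature*. Comparing growth at $\pm\infty$ shows that the $g_\theta$ are linearly independent, and that a finite linear combination of them is integrable exactly when all its curvatures are positive. We call such an integrable combination a *Gaussian sum*. Its coefficients may be negative.

We use the following case of Ax [1971, Theorem 3]. If real-analytic functions $h_1,\dots,h_s$ on $\mathbb R$ are linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb R(h_1,\dots,h_s,e^{h_1},\dots,e^{h_s})$ has transcendence degree at least $s+1$ over $\mathbb R$.

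**Lemma 4.1 (Two Mixture Conditionals).** *Let $m_1,\dots,m_R$ be distinct real-analytic functions on $\mathbb R$. Let $A_1,\dots,A_R\ge0$ have finite positive integrals. Suppose that, for almost every $w$, the function*

$$x\mapsto\sum_rA_r(x)\,\varphi_v(w-m_r(x))$$

*equals a Gaussian sum almost everywhere. Then every $m_r$ is affine, and every $A_r$ equals a Gaussian sum almost everywhere.*

*Proof.* Rescale so that $v=1$, and put $\tilde A_r=A_re^{-m_r^2/2}$. For $w$ in a set $W$ of full measure, there is a Gaussian sum $F_w$ with

$$\sum_r\tilde A_r\,e^{wm_r}=F_w\quad\text{a.e.} \tag{3}$$

A nonzero real exponential sum with $R$ terms has fewer than $R$ zeros. Hence, for distinct $w_1,\dots,w_R\in W$, the matrix $(e^{w_im_r(x)})$ is invertible wherever the values $m_r(x)$ are distinct. By Cramer's rule, each $\tilde A_r$ agrees almost everywhere with a quotient of analytic functions. We may thus read (3) as an identity in the field of such quotients.

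Let $\mathbb L$ be the subfield generated over $\mathbb R$ by $x$, the $m_r$, the $\tilde A_r$, and all their derivatives. Let $\Gamma$ be the additive group of analytic $h\in\mathbb L$ with $e^h\in\mathbb L$. The field $\mathbb L$ is an increasing union of countably many finitely generated fields. By Ax's theorem, the $h$ for which $h$ and $e^h$ both lie in a given one of these fields span a finite-dimensional $\mathbb Q$-space modulo constants. Hence $\Gamma/\mathbb R$ is countable.

If analytic functions $h_i\in\mathbb L$ are pairwise incongruent modulo $\Gamma$, then the $e^{h_i}$ are linearly independent over $\mathbb L$. Otherwise, take a shortest relation, divide by its first term, and differentiate. The resulting relation is shorter, so all its terms vanish. The ratio of the second term to the first is then constant, which gives $h_2-h_1\in\Gamma$, a contradiction. Consequently, (3) holds separately within each class modulo $\Gamma$.

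Let $\mathcal P$ be the space of polynomials of degree at most two, and suppose that $m_r\notin\mathcal P$. Since $(\Gamma+\mathcal P)/\mathcal P$ is countable, some $w\in W$ has $wm_r\notin\Gamma+\mathcal P$. The class of $wm_r$ then contains no term of $F_w$. Its terms on the left of (3) are nonnegative and not all zero, a contradiction. Thus every $m_r$ lies in $\mathcal P$.

Fix $r$, and let $I$ be the set of $r'$ for which $b_{r'}=m_{r'}-m_r$ is constant. For all but countably many $w\in W$, the terms on the left of (3) in the class of $wm_r$ are exactly those indexed by $I$. For these $w$,

$$e^{wm_r}\sum_{r'\in I}\tilde A_{r'}e^{wb_{r'}}\quad\text{is a sub-sum of }F_w. \tag{4}$$

Solving (4) at $|I|$ values of $w$ shows that each $\tilde A_{r'}$ is a finite linear combination of functions $g_\theta$.

Let $g_\theta$ occur in $\tilde A_r$. Its coefficient in the sum in (4) vanishes for only finitely many $w$. Hence $g_\theta e^{wm_r}$ has positive curvature for arbitrarily large $w$ of both signs, which forces $m_r$ to be affine. Finally, $A_r=\tilde A_re^{m_r^2/2}$ is an integrable combination of functions $g_\theta$, and so it is a Gaussian sum. ∎

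### 4.2 Generic Coefficients

We now regard the mechanisms as functions of both $x$ and $\beta$. Let $\mathcal R$ be the smallest set of real-analytic functions of $(x,\beta)$ that contains the rationals, the constants $\sigma_k^2$, the coordinates $x_k$ and the functions $f_k(x,z)$, and that is closed under the following operations:

- sums and products;
- reciprocals of nowhere vanishing functions;
- differentiation in a coordinate $x_k$;
- setting a coordinate $x_k$ to zero.

The set $\mathcal R$ is countable. We call $\beta^\circ$ *generic* if $\Phi(\cdot,\beta^\circ)\not\equiv0$ for every nonzero $\Phi\in\mathcal R$. A nonzero analytic function has a null zero set, so almost every $\beta^\circ$ is generic. This defines the null set in Assumption 2.3.

Unless we say otherwise, we evaluate elements of $\mathcal R$ at $\beta^\circ$. Genericity gives a *transfer principle*: an identity between elements of $\mathcal R$ that holds at $\beta^\circ$ on a set of $x$ of positive measure holds for all $x$ and all $\beta$.

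**Lemma 4.2 (No Cancellation Between Nodes).** *Let $\Phi_j,\dots,\Phi_n\in\mathcal R$. Suppose that each $\Phi_k$ depends on $\beta$ only through $\beta_1,\dots,\beta_k$, and that for $k>j$ it vanishes when $\beta_k=0$. If $\sum_k\Phi_k=0$, then every $\Phi_k=0$.*

*Proof.* Suppose that some $\Phi_k$ with $k>j$ is nonzero, and take the largest such $k$. Then $\Phi_k=-\sum_{l<k}\Phi_l$ does not depend on $\beta_k$. It therefore equals its value at $\beta_k=0$, which is zero. Hence $\Phi_k=0$ for all $k>j$, and so also $\Phi_j=0$. ∎

### 4.3 Eliminating One Variable

Let $p$ be a density on $\mathbb R^T$, where $T\subseteq\{1,\dots,n\}$. In this subsection, node indices range over $T$. We write $p_k$ for the marginal density of the coordinates up to $k$, and $k^-$ for the element of $T$ preceding $k$. We put $m=\max T$, so that $p_m=p$.

A *representation* of $p$ assigns two objects to each $k\in T$. The first is a variance $v_k\in\mathcal R$, which is free of $x$ and positive for every $\beta$. The second is a finite set $\mathcal E_k\subset\mathcal R$ of *residuals*, each equal to $x_k$ minus a function of the earlier coordinates in $T$. We require the following.

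- **(R1)** Almost everywhere, $p_k=\sum_{e\in\mathcal E_k}A_e\,\varphi_{v_k}(e)$. Each $A_e\ge0$ is a function of the coordinates before $k$ and has positive integral.
- **(R2)** The variance $v_k$ and each $e\in\mathcal E_k$ depend on $\beta$ only through $\beta_1,\dots,\beta_k$. Moreover, $e=x_k$ when $\beta_k=0$.

We say that $j\in T$ *fits* $p$ with parent set $B\subseteq T\setminus\{j\}$ if

$$p(x)=\sum_{z=1}^Kw_z(x_{T\setminus\{j\}})\,\varphi_\tau\big(x_j-\tilde f_z(x_B)\big)\quad\text{a.e.} \tag{5}$$

for some measurable $w_z\ge0$, continuous $\tilde f_z$, and constant $\tau>0$.

**Lemma 4.3 (Elimination).** *Suppose that $p$ has a representation and that $j$ fits $p$ with parent set $B$.*

*(a) For $k\ge j$, every $e\in\mathcal E_k$ has the form $e=e^0-a_ex_j$, where $e^0$ is free of $x_j$ and the slope $a_e$ is free of $x$. The square $a_e^2$ is the same for all $e\in\mathcal E_k$.*

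*For $e\in\mathcal E_k$, put $q_e=(a_e^2,\ a_ee^0)/v_k$. Define the set of chains*

$$\mathcal C_k=\Big\{\sum_{j\le l\le k}q_{e_l}:\ e_l\in\mathcal E_l\Big\},$$

*and for a chain $\theta=(\kappa_\theta,\eta_\theta)$ put $\mu_\theta=\eta_\theta/\kappa_\theta$.*

*(b) Some $\theta\in\mathcal C_m$ satisfies $\partial_i\mu_\theta=0$ for all $i\notin B$.*

*(c) The marginal of $p$ on $T\setminus\{j\}$ has a representation. It is unchanged at nodes $k<j$ and at nodes whose slopes are zero. At every other node $k$, its residuals and variance are*

$$\bar e=e^0-a_e\mu_\theta,\qquad \bar v_k=v_k+a_e^2/\kappa_\theta, \tag{6}$$

*where $(e,\theta)$ ranges over a subset of $\mathcal E_k\times\mathcal C_{k^-}$. Every $e\in\mathcal E_k$ occurs in this subset, and every element of $\mathcal E_j$ occurs as the first link of some chain in it.*

For $e\in\mathcal E_j$ we have $a_e=-1$. Thus $\kappa_\theta\ge1/v_j>0$ for all $\beta$, and $\mu_\theta\in\mathcal R$.

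*Proof.* Write $y=x_{T\setminus\{j\}}$. All Gaussian sums below are in the variable $x_j$, and statements about them hold for almost every $y$. Their ordered exponents and coefficients are measurable in $y$, since an injective Borel parametrisation has a Borel inverse.

**Step 1: all weights are Gaussian sums.** By (5), $p_m$ is a Gaussian sum with positive coefficients and common curvature $1/\tau$. Suppose that $p_k$ is a Gaussian sum, where $k>j$. Fix the coordinates before $k$ other than $x_j$. For almost every choice, the residuals in $\mathcal E_k$ remain distinct, and Lemma 4.1 applies in the $(x_j,x_k)$-plane to the terms whose weight is not zero there.

Hence every $A_e$ is a Gaussian sum, and so is $p_{k^-}=\sum_eA_e$. Since $A_e$ has positive integral, $\partial_j^2e$ vanishes on a set of positive measure, and so identically. By downward induction, we obtain $e=e^0-a_ex_j$ at every node $k\ge j$. At this stage $a_e$ may depend on $y$. We have

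$$\varphi_{v_k}(e)=\varphi_{v_k}(e^0)\,g_{q_e}(x_j).$$

If $u$ is an exponent of $A_e$, then $u+q_e$ is an exponent of $p_k$. To see this, vary $x_k$ only. Two expressions $u+q_e$ and $u'+q_{e'}$ are affine in $x_k$, so they agree everywhere or at no more than one point. Distinct terms that agree everywhere have equal slopes, and hence distinct $e^0$. Their total coefficient is a nontrivial combination of distinct Gaussian densities in $x_k$, so it is nonzero almost everywhere.

Every exponent of $p_{k^-}$ is an exponent of some $A_e$. It follows that, for $e\in\mathcal E_k$ with $k>j$, every exponent of $A_e$ has the form

$$u-q_e-\sum_{l>k}q_{e_l},\qquad u\text{ an exponent of }p_m,\quad e_l\in\mathcal E_l. \tag{7}$$

**Step 2: conservation of mass.** For $k\ge j$, let $\Theta_k\subset\mathcal R^2$ be the additive group generated by $\{q_e:e\in\mathcal E_k\}$. By (R2) and Lemma 4.2, the sum $\Theta=\bigoplus_{k\ge j}\Theta_k$ is direct. It is countable, so for almost every $y$ distinct elements of $\Theta$ take distinct values at $y$. We use this to identify elements of $\Theta$ with their values.

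For $\Xi\subseteq\Theta$ and a Gaussian sum $F$, let $F^\Xi$ be the sum of those terms whose exponent lies in $\{\theta(y):\theta\in\Xi\}$. This operation is linear. If $F$ does not depend on certain coordinates of $y$, then, up to a null set, neither does $F^\Xi$. Indeed, as those coordinates vary, an analytic function equals a fixed exponent either everywhere or only on a null set.

Suppose that $\Xi+\Theta_k=\Xi$, where $k>j$. Then

$$p_k^\Xi=\sum_{e\in\mathcal E_k}A_e^\Xi\,\varphi_{v_k}(e),\qquad\text{and hence}\qquad\int p_k^\Xi\,dx_k=p_{k^-}^\Xi. \tag{8}$$

All coefficients of $p_m$ are positive. Iterating (8) therefore gives

$$p_k^\Xi\ge0\quad\text{whenever }\Xi+\Theta_l=\Xi\text{ for all }l>k. \tag{9}$$

By (8), the nonnegative function $p_m-p_m^\Theta$ integrates over the coordinates after $j$ to $p_j-p_j^\Theta=0$. Thus all exponents of $p_m$ lie in $\Theta$. By (7), so do all exponents of the weights at nodes $k>j$.

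**Step 3: proof of (a).** Let $\Sigma$ be the set of $\theta\in\Theta$ that are exponents of $p_m$ on a set of $y$ of positive measure. For almost every $y$, all exponents of $p_m$ belong to $\Sigma$. At $\beta^\circ$, every element of $\Sigma$ has the constant curvature $1/\tau$.

Apply the transfer principle and Lemma 4.2 to the $x$-derivatives of these curvatures, and to their pairwise differences. This shows that the $\Theta_k$-component of $\theta\in\Sigma$ has a curvature $\kappa_k$ that is free of $x$ and the same for all $\theta\in\Sigma$.

Fix $k>j$. Let $\Xi$ consist of the elements of $\Theta$ whose $\Theta_k$-component has nonzero curvature. By (7),

$$p_{k^-}^\Xi=\sum_{e\in\mathcal E_k:\ a_e^2/v_k\ne\kappa_k}A_e.$$

The set $\Xi$ is invariant under $\Theta_l$ for all $l<k$. By (8), the displayed function therefore integrates down to $p_j^\Xi=0$. Each $A_e$ is nonnegative with positive integral, so the sum is empty. Thus $a_e^2=v_k\kappa_k$ for all $e\in\mathcal E_k$. By continuity, $a_e$ is free of $x$. This proves (a).

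By (7), it also follows that all exponents of all the weights at a given node $k>j$ share one curvature.

**Step 4: only chains occur.** We show by upward induction that the exponents of $p_k$ lie in $\mathcal C_k$. For $k=j$, this is (R1). Let $k>j$, take $\theta\in\bigoplus_{l<k}\Theta_l$, and put $\Xi=\theta+\bigoplus_{l\ge k}\Theta_l$. These sets partition $\Theta$. By the induction hypothesis, $p_{k^-}^\Xi$ has no exponent other than $\theta$, and it vanishes unless $\theta\in\mathcal C_{k^-}$.

Fix the coordinates before $k$ other than $x_j$, and write $e=x_k-b_e-a_ex_j$. Suppose that the $A_e^\Xi$ are not all zero. Among their exponents, let $u$ have the largest second coordinate, and let $\gamma_e$ be the coefficient of $g_u$ in $A_e^\Xi$.

By (8), (9) and continuity, $\sum_eA_e^\Xi\varphi_{v_k}(e)\ge0$ on the whole $(x_j,x_k)$-plane. For a slope $a$, substitute $x_k=ax_j+s$, divide by $g_u(x_j)$, and let $x_j\to+\infty$. Since all curvatures agree, we obtain

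$$\sum_{e:\ a_e=a}\gamma_e\,\varphi_{v_k}(s-b_e)\ge0\qquad\text{for all }s.$$

For at least one slope $a$, this function is not identically zero. Integrating over $s$ and summing over the slopes gives $\sum_e\gamma_e>0$. So $u$ is an exponent of $p_{k^-}^\Xi$, which means that $u=\theta\in\mathcal C_{k^-}$.

Letting $x_j\to-\infty$ gives the same conclusion for the exponent with the smallest second coordinate. Hence $\theta$ is the only exponent of the $A_e^\Xi$. We conclude that

$$p_k=\sum_{e\in\mathcal E_k}\ \sum_{\theta\in\mathcal C_{k^-}}\gamma_{e,\theta}\,g_\theta(x_j)\,\varphi_{v_k}(e), \tag{10}$$

where $\gamma_{e,\theta}$ depends only on the coordinates before $k$ other than $x_j$. This completes the induction.

**Step 5: proof of (b).** Compare (5) with Step 4 at $k=m$. For some $z$ and some $\theta\in\mathcal C_m$, we have $\mu_\theta(y)=\tilde f_z(x_B)$ on a set of positive measure. Let $i\in T\setminus(B\cup\{j\})$. By Fubini's theorem and analyticity, $\mu_\theta$ is constant along a positive-measure family of lines in direction $x_i$. Hence $\partial_i\mu_\theta=0$. For the remaining $i\notin B$ this is immediate.

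**Step 6: proof of (c).** Nothing changes at nodes $k<j$. If the slopes at $k>j$ are zero, then integrating (R1) over $x_j$ only replaces $A_e$ by $\int A_e\,dx_j$.

Otherwise, the map $e\mapsto q_e$ is injective on $\mathcal E_k$, because $a_ee^0$ determines both $a_e$ and $e^0$. Each term of (10) then equals $p_k^\Xi$ for $\Xi=\theta+q_e+\bigoplus_{l>k}\Theta_l$. So $\gamma_{e,\theta}\ge0$ by (9).

The integral $\int g_\theta(x_j)\varphi_{v_k}(e)\,dx_j$ equals $\varphi_{\bar v_k}(\bar e)$ times a positive factor that is free of $x_k$. By (a), the variance $\bar v_k$ is free of $x$ and does not depend on $(e,\theta)$. Keep the pairs for which $\gamma_{e,\theta}$ is not almost everywhere zero, and merge equal residuals. This gives (R1), and (R2) follows from (6).

Every $e\in\mathcal E_k$ occurs, because $A_e$ has positive integral. For $e'\in\mathcal E_j$, take $\Xi=q_{e'}+\bigoplus_{l>j}\Theta_l$. By (8), $p_k^\Xi$ integrates down to $A_{e'}\varphi_{v_j}(e')$, which is not zero. So some retained chain starts with $e'$. ∎

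### 4.4 Identifiability

Lemma 4.3 yields identities in $\mathcal R$, which hold for every $\beta$. We now evaluate them at simple coefficients to read off the graph.

**Lemma 4.4 (Exact Fits are Compatible).** *Let $p$ be a density on $\mathbb R^n$ such that, for every $k$,*

$$p_k=\sum_{z\in\mathcal Z_k}A_{k,z}(x_1,\dots,x_{k-1})\,\varphi_{\sigma_k^2}\big(x_k-f_k(x_{\mathrm{Pa}_k},z)\big), \tag{11}$$

*where each $A_{k,z}\ge0$ has positive integral. Let $(\prec,H)$ be a hypothesis in which every $j$ fits the marginal of $p$ on $\mathrm{Pre}_j\cup\{j\}$ with parent set $\mathrm{Pa}_j^H$. Then (C1) holds, and $\prec$ respects every edge that is rigid for the sets $\mathcal Z_k$.*

*Proof.* Equation (11) gives a representation of $p$. We apply Lemma 4.3 repeatedly, each time eliminating the $\prec$-last remaining node.

*Separations.* Take any linear Gaussian model on $G$ with mean zero and noise variances $\sigma_k^2$. Evaluate $\mathcal R$ at the $\beta$ for which every mechanism of each node is the linear function of that model. Then (6) is the usual formula for integrating one coordinate out of a Gaussian density. By induction, each residual at $k$ becomes the residual of the regression of $X_k$ on the earlier remaining variables, and $v_k$ becomes its variance.

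When $j$ is eliminated, $\mu_\theta$ therefore becomes $\mathbb E[X_j\mid X_{\mathrm{Pre}_j}]$ for every $\theta\in\mathcal C_m$. By Lemma 4.3(b), this regression does not involve any $i\in\mathrm{Pre}_j\setminus\mathrm{Pa}^H_j$. So $X_i$ and $X_j$ are independent given $X_{\mathrm{Pre}_j\setminus\{i\}}$ in every such model. This gives (C1).

*Rigid edges.* Suppose that $\prec$ fails to respect a rigid edge into $k$. Among the parents of $k$ whose edge is rigid, let $j$ be the $\prec$-last. Some descendant of $k$ precedes $j$. Hence there is a directed path from $k$ to a node $l\prec j$ whose other nodes all come after $j$ in $\prec$. We allow $l=k$.

For each parent $u$ of $k$ whose edge is not rigid, let $b_u$ be the constant value of $\partial_uf_k$. For $s\in\{0,1\}$, put

$$f^*=f_k-\sum_ub_ux_u+s\,x_j\in V_k.$$

For $z\in\mathcal Z_k$, the function $f^*(\cdot,z)$ depends only on variables $\preceq j$.

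Evaluate $\mathcal R$ at the following coefficients. Node $k$ has mechanism $f^*$, each later node of the path copies its predecessor on the path, and all other mechanisms are zero. We claim that, until $j$ is eliminated, the set of means $\{x_u-e:e\in\mathcal E_u\}$ evaluates to:

- $\{f^*(\cdot,z):z\in\mathcal Z_k\}$, if $u$ is the first remaining node of the path;
- $\{x_{u'}\}$, if $u$ is a later remaining node of the path and $u'$ is the remaining path node before it;
- $\{0\}$, otherwise.

This holds initially. If we eliminate a node off the path, all slopes at later nodes evaluate to zero. By Lemma 4.3(c), these sets do not change.

If we eliminate a path node $u$, then $u\ne l$. The slopes evaluate to one at the next remaining path node, and to zero at all other later nodes. At that next node, the new mean $\mu_\theta$ in (6) evaluates to the mean of the first link of $\theta$. By Lemma 4.3(c), every residual of $u$ occurs as such a first link. So the next node inherits exactly the means of $u$, and the other sets do not change. This proves the claim.

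When $j$ is eliminated, $l$ is the only remaining path node. Lemma 4.3(a), applied at $l$, shows that $(\partial_jf_k(x,z)+s)^2$ is constant on $\mathbb R^{\mathrm{Pa}_k}\times\mathcal Z_k$. Subtracting the cases $s=0$ and $s=1$ shows that $\partial_jf_k$ is constant there. This contradicts the rigidity of $j\to k$. ∎

### 4.5 A Uniform Gap

For a labelled data set, let $D^\circ$ be the objective in (2), summed over the nodes of the true hypothesis. We evaluate it at the true mechanisms, the true variances, and the responsibilities $r^z_t=\mathbf 1\{Z_{tj}=z\}$. Thus $D(<,G)\le D^\circ$. The next lemma is deterministic.

**Lemma 4.5 (Uniform Gap).** *For all $M<\infty$ and $\alpha>0$, there is $\delta\in(0,1]$ with the following property. Consider any labelled data set, of any size, with $N^{-1}\sum_t|X_t|^{d+1}\le M$ and $D^\circ\le\delta$. Then every hypothesis with $D(\prec,H)\le\delta$ is $\alpha$-compatible.*

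*Proof.* Suppose not. Then there is a sequence of data sets obeying the moment bound, with $D^\circ\to0$, and a sequence of incompatible hypotheses with $D(\prec,H)\to0$. We pass to subsequences freely. We may thus fix the hypothesis, and also the sets of labels with frequency at least $\alpha$. For each local discrepancy, choose parameters in (2) whose objective tends to zero.

By the moment bound, we may assume that the empirical measures converge weakly to a probability measure $P$. We may also assume that each weighted empirical measure $N^{-1}\sum_tr_t^z\delta_{X_t}$ converges weakly, both for the true responsibilities and for the chosen ones. In either case, the limits at each node sum to $P$.

Consider one such sequence, with limit $\nu$, node $j$, sets $B\subseteq S$, and parameters $(f,v)$. Write $f=\pi+h$, where $\pi$ is a polynomial and $h$ is $L$-Lipschitz with $h(0)=0$. Let $\rho=1+|\pi|+v$, where $|\pi|$ is a norm of the coefficients. By the Arzelà–Ascoli theorem, we may assume that

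$$(1,f,v)/\rho\to(u,\tilde f,\tilde v),$$

with locally uniform convergence in the middle entry. The functions $f/\rho$ are bounded by a fixed multiple of $(1+|x|)^d$. The moment bound therefore lets us pass to the limit in $\Psi_{r,f,v}(\omega)/\rho$ for each $\omega$. Since $\rho\ge1$, Fatou's lemma and continuity in $\omega$ give

$$\int\big(ux_j-\tilde f(x_B)-\mathrm i\tilde v\omega_j\big)\,e^{\mathrm i\omega\cdot x_{S\cup\{j\}}}\,d\nu=0\qquad\text{for all }\omega.$$

Suppose that $\nu\ne0$, and let $\chi$ be the conditional characteristic function of $x_j$ given $x_S$ under $\nu$. Apply uniqueness of Fourier transforms in $x_S$ for each rational $\omega_j$, and then use continuity. For $\nu$-almost every $x_S$, we obtain

$$u\,\chi'(s)=\big(\mathrm i\tilde f(x_B)-\tilde vs\big)\chi(s)\qquad\text{for all }s. \tag{12}$$

If $u>0$, the conditional law is therefore $\mathcal N(\tilde f/u,\tilde v/u)$.

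We first apply this to the true parameters, which are constant along the sequence. By induction on $k$, the measure $P$ has a density $p$ satisfying (11). The set $\mathcal Z_k$ consists of the labels with positive limiting frequency, so it contains those of frequency at least $\alpha$.

We next apply it to the chosen parameters. Since $\nu\le P$, the measure $\nu$ has a density. If $u=0$, then (12) forces $\tilde v=0$, and $\tilde f=0$ $\nu$-almost everywhere. But $\tilde f$ is then a polynomial of norm one, whose zero set is null. If $u>0$ and $\tilde v=0$, then $\nu$ is concentrated on the graph of a function. Both cases contradict $\nu\ne0$.

Every nonzero $\nu$ at node $j$ thus has a Gaussian conditional law whose mean is a continuous function of $x_B$. Its variance is $\lim v\in(0,\infty)$, which is common to these components. So $j$ fits in the sense of (5). By Lemma 4.4, the hypothesis is $\alpha$-compatible, a contradiction. ∎

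### 4.6 From Local to Global Consistency

We use the Hilbert space case of Pinelis [1994, Theorem 3.1]. If $(Y_t)$ is a martingale in a separable Hilbert space, with $Y_0=0$ and increments $\xi_t$, then for all $r,s>0$,

$$\mathbb P\Big(\max_{t\le N}\|Y_t\|\ge r\Big)\le2e^{-sr}\,\Big\|\prod_{t\le N}\Big(1+\mathbb E_{t-1}\big[e^{s\|\xi_t\|}-1-s\|\xi_t\|\big]\Big)\Big\|_\infty.$$

*Proof of Theorem 3.2.* By Assumption 2.2, $|X_t|^{d+1}$ is bounded by a fixed polynomial in $|U_t|$, whatever the labels are. The vectors $U_t$ are i.i.d. Let $M$ exceed the mean of this polynomial by one. By Chebyshev's inequality, the moment bound of Lemma 4.5 fails with probability $O(1/N)$. By the strong law, it almost surely holds for all large $N$. Take $\delta$ from that lemma.

For each $j$ and $z$, consider the functions of $\omega$ given by

$$\xi_t=\mathbf 1\{Z_{tj}=z\}\,\big(\sigma_jU_{tj}-\mathrm i\sigma_j^2\omega_j\big)\,e^{\mathrm i\omega\cdot(X_{t1},\dots,X_{tj})}.$$

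Each $\xi_t$ is $\mathcal H_{t+1,j}$-measurable. By Assumption 2.1 and Stein's identity, it has mean zero given $\mathcal H_{tj}$. The partial sums $Y^{j,z}_N$ are therefore martingales, and

$$N\,D^\circ=\frac1N\sum_{j,z}\|Y_N^{j,z}\|^2.$$

Moreover, $\|\xi_t\|\le\sigma_j|U_{tj}|+\sigma_j^2$. Put $C_1=\max_j\mathbb E\exp(\sigma_j|U_{11}|+\sigma_j^2)$. For $s\le1$, each conditional expectation in Pinelis's inequality is at most $C_1s^2$. Choosing $s=r/(2C_1N)$ gives

$$\mathbb P\Big(\max_{t\le N}\|Y^{j,z}_t\|\ge r\Big)\le2e^{-r^2/(4C_1N)}\qquad(0<r\le N). \tag{13}$$

Take $r^2=N\lambda_N/(nK)$ and apply a union bound. With $c=1/(4C_1nK)$, we obtain

$$\mathbb P(N\,D^\circ\ge\lambda_N)\le2nKe^{-c\lambda_N}.$$

Suppose that $N\,D^\circ<\lambda_N$ and that the moment bound holds. The first claim is then immediate. Since $D^\circ<\delta$, the second follows from Lemma 4.5. None of the constants depends on the label process. ∎

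*Proof of Theorem 3.3.* On the same event, every minimiser satisfies

$$N\,D(\prec,H)+\lambda_N|H|<\lambda_N(|G|+1)\le\delta N.$$

Hence $|H|\le|G|$, and the minimiser is $\alpha$-compatible. Adjacent nodes are never d-separated, so by (C1) the skeleton of $H$ contains that of $G$. The two skeletons are therefore equal.

Consider an unshielded triple $i-k-j$ with $i\prec j$. By (C1), the set $\mathrm{Pre}_j\setminus\{i\}$ d-separates $i$ and $j$ in $G$. So $k$ is a collider of this triple in $G$ exactly when it lies outside that set, that is, when $j\prec k$. This is also exactly when $k$ is a collider in $H$. Thus $H$ is Markov equivalent to $G$, and (C2) gives the remaining claims.

For the almost sure statement, let $\ell_m=\min\{\lambda_N:2^m\le N<2^{m+1}\}$. For large $m$, apply (13) with horizon $2^{m+1}$. The probability that $N\,D^\circ\ge\lambda_N$ for some $N$ in this block is at most $2nKe^{-c\ell_m/2}$. These bounds are summable, because $\ell_m/\log m\to\infty$. The Borel–Cantelli lemma completes the proof. ∎

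*Proof of Proposition 3.4.* Given the labels, the samples are independent. Sample $t$ has the law $P_z$ of (1) with the labels fixed at $z=Z_t$. Each $P_z$ is Markov to $G$, and hence to $H$.

Fix $j$, let $\mathrm{An}$ be the set of $G$-ancestors of $\mathrm{Pre}_j\cup\{j\}$, and put $W=\mathrm{An}\setminus\mathrm{Pre}_j$. No edge $u\to k$ with $u\in W$ and $k\in\mathrm{An}$ is rigid, because $k$ has a descendant $l\preceq j\preceq u$. So the log-density of $X_{\mathrm{An}}$ under $P_z$ is quadratic in $x_W$, with a Hessian that depends neither on $z$ nor on $x_{\mathrm{Pre}_j}$.

It follows that $X_j$ given $X_{\mathrm{Pre}_j}$ is Gaussian under $P_z$, with a constant variance that does not depend on $z$. By the Markov property, its mean depends only on $z$ and $X_{\mathrm{Pa}^H_j}$. These conditional laws define the required equations on $H$. ∎

## 5 Implementation Considerations

The norm in (2) has a closed form. With $e_t=X_{tj}-f(X_{t,B})$ and $\Delta_{st}=X_{sj}-X_{tj}$, integrating over $\omega$ gives

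$$\|\Psi_{r,f,v}\|^2=\frac1{N^2}\sum_{s,t}r_sr_t\big[(e_s+v\Delta_{st})(e_t-v\Delta_{st})+v^2\big]\,e^{-|X_{s,S\cup\{j\}}-X_{t,S\cup\{j\}}|^2/2}.$$

For $L=0$, the objective is a convex quadratic in the responsibilities when the parameters are fixed. It is also a convex quadratic in the coefficients and $v$ when the responsibilities are fixed. No bounds on these parameters are needed. The joint problem need not be convex, and our theorems assume its global optimum, in the same way as the latent-aware BIC assumes a maximum likelihood oracle.

Each local term depends on the predecessors of a node as well as on its parents. The score can therefore be minimised by dynamic programming over subsets of nodes, but it is not decomposable in the sense required by greedy equivalence search.

## 6 Related Work

**Mixtures of causal models.** The closest work is Mameche et al. [2025], from whom we take the model and the aim of a consistent score. Saeed et al. [2020] study conditional independence in mixtures of DAGs. Kumar et al. [2024] separate mixtures of interventions in linear Gaussian models, and Mazaheri et al. [2023] treat discrete variables with one global latent class. Hu et al. [2018] consider bivariate mixtures of nonlinear additive noise models. In all of these, the label is exogenous.

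Hulsman et al. [2026] prove identifiability for regime-switching models with nonlinear instantaneous effects. They allow non-Gaussian noise and regime-specific graphs, which we do not, but their regimes are not driven by the observed variables. Christiansen and Peters [2020] use switching regressions and observed environments to infer the causes of one response. We know of no earlier consistency theorem for the whole graph under endogenous or adversarial labels.

**Orientation.** For a single population, Rothenhäusler et al. [2018] characterise the equivalence classes of partially linear additive Gaussian models. Our ordering condition is an analogue of theirs. Invariance of residual variances orients edges across observed environments in Ghassami et al. [2018] and Wang et al. [2018].

**Techniques.** Our local objective builds on kernel Stein discrepancies [Chwialkowski et al., 2016; Liu et al., 2016], their conditional version [Jitkrittum et al., 2020], and minimum Stein discrepancy estimation [Barp et al., 2019]. Selecting the sparsest order follows Raskutti and Uhler [2018]. Lemma 4.1 is a mixture counterpart of the classical theory of normal conditionals [Gelman and Meng, 1991; Arnold et al., 2001], and (6) is the filter of Kalman [1960]. Letting an adversary choose a hidden state goes back to arbitrarily varying channels [Blackwell et al., 1960].

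## 7 Conclusion

With Gaussian noise of label-independent variance and finitely many generic analytic mechanisms from a prescribed class, consistent causal discovery requires no model of how the mechanisms are selected. It suffices that the selection does not anticipate the noise. Our gap $\delta$ comes from compactness and is not explicit. Explicit sample sizes, efficient optimisation and non-Gaussian noise remain open in this setting.
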